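\documentclass{article}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}
\setdefaultitem{\normalfont\bfseries \textendash}{}{}{}

\newcommand{\MaxQP}{\textnormal{\textsc{MaxQP}}}
\newcommand{\UnitMaxQP}{\textnormal{\textsc{Unit MaxQP}}}
\newcommand{\MaxCut}{\textnormal{\textsc{MaxCut}}}
\newcommand{\MaxCorr}{\textnormal{\textsc{MaxCorr}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\Large \bf Approximating Sparse Quadratic Programs\\ Without Graph Minor Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \MaxQP{} problem asks for a vector $x\in\{-1,1\}^n$ that maximizes $x^TAx$. Hermelin, Kellerhals, Niedermeier, and Pugatch proved five approximation theorems for sparse matrices~$A$. The deepest is an $O(n^2)$-time approximation scheme for unit weights on $H$-minor free graphs, and it rests on the Robertson--Seymour structure theorem.

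We give short elementary proofs of all five theorems, each in a stronger form. The structure theorem is replaced by one induction, whose step is a breadth-first search followed by the contraction of short paths. We obtain the following deterministic $O(n)$-time algorithms:
\begin{compactitem}
\item a $1/(2d)$-approximation for arbitrary weights on $d$-degenerate graphs;
\item a $1/(3\delta)$-approximation for unit weights on graphs with at most $\delta n$ edges and no isolated vertices;
\item a $(1-\eps)$-approximation for arbitrary weights on $H$-minor free graphs.
\end{compactitem}
\end{abstract}

\section{Introduction}

An instance of \MaxQP{}~\cite{CW04} is a real symmetric $n\times n$ matrix $A=(a_{u,v})$ with zero diagonal, and the task is to
\begin{equation}
\label{eqn:maxqp}
\text{maximize}\quad \sum_{u<v} a_{u,v}x_ux_v \quad\text{over all } x\in\{-1,1\}^n .
\end{equation}
If all entries lie in $\{-1,0,1\}$, the problem is called \UnitMaxQP{}. Program~\eqref{eqn:maxqp} expresses the advantage of a maximum cut over a random one, correlation clustering with two clusters, and the search for a ground state of an Ising spin glass. The nonzero entries of $A$ are the edges of a graph $G$ on $\{1,\dots,n\}$, and our subject is the case in which this graph is sparse.

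\subsection{Approximation Algorithms}

Semidefinite programming achieves the factor $\Omega(1/\lg n)$ in general~\cite{CW04}, and a constant factor if $G$ has bounded chromatic number~\cite{AMMN05}. Hermelin, Kellerhals, Niedermeier, and Pugatch~\cite{HKNP} found faster, combinatorial algorithms for sparse graphs. Their theorems are listed below. As in their paper, $\Delta$, $d$, $\delta$, $H$, and $\eps$ count as constants in running times.

\begin{center}
\small
\begin{tabular}{llllll}
\hline
In~\cite{HKNP} & Graphs & Weights & Factor & Time & Implied by our\\
\hline
Thm.~3 & maximum degree $\Delta$ & real & $1/(2\Delta)$ & $O(n\lg n)$ & Theorem~\ref{thm:degenerate}\\
Thm.~4 & $d$-degenerate & unit & $1/(2d)$ & $O(n)$ & Theorem~\ref{thm:degenerate}\\
Thm.~5 & $\le\delta n$ edges, no isolated vertex & unit & $1/(3\delta)$ & $O(n^{1.5})$ & Theorem~\ref{thm:density}\\
Thm.~6 & apex-minor free & real & $1-\eps$ & $O(n)$ & Theorem~\ref{thm:minor}\\
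Thm.~7 & $H$-minor free & unit & $1-\eps$ & $O(n^2)$ & Theorem~\ref{thm:minor}\\
\hline
\end{tabular}
\end{center}

The first three are proved there by three different packing constructions. The last two adapt Baker's layering technique~\cite{Baker94} and import substantial theory. The apex-minor free case uses Eppstein's theorem on local treewidth~\cite{Eppstein00}. The general case uses the partition theorem of Demaine, Hajiaghayi, and Kawarabayashi~\cite{DHK05}, and thereby the graph minor structure theorem~\cite{RS03} together with a quadratic-time algorithm for it~\cite{GKR13}. Both cases also need an algorithm that computes tree decompositions. Related schemes were given by Bansal, Bravyi, and Terhal~\cite{BBT09} for planar spin glasses, and by Bergamaschi~\cite{Bergamaschi22} for Hamiltonians on minor-free graphs, the latter again building on~\cite{DHK05}.

The work closest to ours is that of Dvo\v{r}\'ak~\cite{Dvorak20}, who showed that Baker's technique can be carried out on $H$-minor free graphs without the structure theorem. He defines a game on ordered graphs, proves composition lemmas for geodesic partitions and for clique-sums, and wins the game on chordal graphs of bounded clique number. He then invokes the chordal partitions of van den Heuvel \emph{et al.}~\cite{HOQRS17}. His algorithms take $O(n^2)$ time.

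\subsection{Our results}

We prove three theorems that together imply the five above. Apart from textbook graph algorithms, their proofs use only one outside fact: Mader's classical theorem that excluding a minor bounds the degeneracy.

\subsubsection{Generic classes of sparse graphs}

A graph is \emph{$d$-degenerate} if every nonempty subgraph has minimum degree at most~$d$. In particular, graphs of maximum degree $\Delta$ are $\Delta$-degenerate, so one statement covers the first two rows of the table.

\begin{theorem}
\label{thm:degenerate}
For every integer $d\ge1$, a $1/(2d)$-approximate solution to \MaxQP{} on $d$-degenerate graphs can be found in $O(n)$ time.
\end{theorem}

A fast constant-factor algorithm for weighted degenerate graphs was asked for in~\cite{HKNP}. Our contribution here is only to notice that an edge coloring of Axenovich, D\"orr, Rollin, and Ueckerdt~\cite{ADRU19} provides one. For the third row, we observe that any maximal matching will do in place of a maximum one.

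\begin{theorem}
\label{thm:density}
For every $\delta>0$, a $1/(3\delta)$-approximate solution to \UnitMaxQP{} on graphs with at most $\delta n$ edges and no isolated vertices can be found in $O(n)$ time.
\end{theorem}

\subsubsection{\texorpdfstring{$H$}{H}-minor free graphs}

Our main result contains both approximation schemes of~\cite{HKNP}.

\begin{theorem}
\label{thm:minor}
For every graph $H$ and every $\eps>0$, a $(1-\eps)$-approximate solution to \MaxQP{} on $H$-minor free graphs can be found in $O(n)$ time.
\end{theorem}

The algorithm deletes edges of small total weight so that the rest has bounded treedepth, and then solves the rest by plain branching. It is known that such deletions exist, and with much better bounds than ours~\cite{DS20,HLMR26}. What we add is a direct proof (Lemma~\ref{lem:main}) that is also a linear-time algorithm. It uses no embeddings, tree decompositions, chordal partitions, or clique-sums.

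Several of its ingredients come from earlier work. Cutting breadth-first layerings repeatedly, as many times as the excluded minor dictates, goes back to Klein, Plotkin, and Rao~\cite{KPR93}. Interleaving the cuts with vertex deletions, widening the bands as the recursion proceeds, and treating the layers of a band one after another all occur in~\cite{Dvorak20}. Treedepth relative to a vertex set, and its link with rooted minors, are studied by Hodor, La, Micek, and Rambaud~\cite{HLMR24}. Contracting shortest paths is a device of Pilipczuk and Siebertz~\cite{PS21}. The step we have not seen elsewhere is that a single search and a single round of contractions lower the order of an excluded \emph{rooted} clique by one.

\subsubsection{Maximum correlation}

\MaxCorr{} is the problem of clustering a graph with $\pm1$ edge labels so as to maximize agreements minus disagreements. A reduction of Charikar and Wirth~\cite{CW04} turns a factor $\alpha$ for \MaxQP{} into a factor $\alpha/(2+\alpha)$ for \MaxCorr{} on the same graph. Applying it as in~\cite{HKNP} gives the following.

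\begin{corollary}
In $O(n)$ time, \MaxCorr{} can be approximated within $1/(4d+1)$ on $d$-degenerate graphs, and within $1/3-\eps$ on $H$-minor free graphs.
\end{corollary}

\section{Preliminaries}

The graph $G=(V,E)$ has $n$ vertices and $m$ edges. It is given by adjacency lists, and arithmetic on weights has unit cost. A \emph{solution} is a vector $x\in\{-1,1\}^V$. We write
\[
\val_x(G)=\sum_{\{u,v\}\in E}a_{u,v}x_ux_v,\qquad
\opt(G)=\max_x\val_x(G),\qquad
w(F)=\sum_{\{u,v\}\in F}|a_{u,v}|
\]
for $F\subseteq E$. Clearly $\opt(G)\le w(E)$. The graph $G-F$ has vertex set $V$ and edge set $E\setminus F$, whereas for $S\subseteq V$ the graph $G-S$ is induced by $V\setminus S$. When we contract a connected vertex set, we discard the edges inside it and keep all other edges, including parallel ones. Thus every edge of the contracted graph is an edge of the original graph and retains its weight.

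\subsection{Useful observations}

We use two kinds of easy structure. The first is a \emph{star packing}, by which we mean the edge set of a family of vertex-disjoint stars, each of which is an induced subgraph of $G$. Edges between different stars are allowed. The following argument is standard; compare~\cite{EGK97,GY21,HKNP}.

\begin{lemma}
\label{lem:stars}
From a star packing $Q$, a solution $x$ with $\val_x(G)\ge w(Q)$ can be computed in $O(n+m)$ time.
\end{lemma}

\begin{proof}
Regard each uncovered vertex as a star without leaves, and process the stars one at a time. Give the center $u$ the value $1$ and each leaf $v$ the sign of $a_{u,v}$. If the edges to earlier stars now have negative total contribution, negate all values in the current star. Every edge inside a star contributes its absolute weight, and the edges from a star to the earlier ones contribute at least zero in total.
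\end{proof}

The second structure takes a graph apart in rounds, deleting at most one vertex per component in each round. Formally, a \emph{schedule} of \emph{length} $t$ for $G$ is a sequence $X_1,\dots,X_t$ of vertex sets such that, for every $j$, each component of $G-(X_1\cup\dots\cup X_{j-1})$ contains at most one vertex of $X_j$. The sets may be empty and may overlap. The schedule \emph{removes} $S$ if $S\subseteq X_1\cup\dots\cup X_t$. (The least length of a schedule that removes $V$ is the treedepth of $G$.)

Passing to a subgraph never merges components, so a schedule restricts to a schedule for any subgraph. This also lets us \emph{concatenate}: a schedule for $G$ that removes $S$, followed by a schedule for $G-S$, is a schedule for $G$.

\begin{lemma}
\label{lem:branch}
Given a schedule of length $t$ that removes $V$, an optimal solution for $G$ can be computed in $O(2^t(n+m))$ time.
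\end{lemma}

\begin{proof}
Keep each vertex only in the first set that contains it. We allow additional linear and constant terms in the objective, and use induction on $t$. If $t=0$, there are no vertices. Otherwise, treat each component separately. If it contains a vertex $v\in X_1$, try both values of $x_v$; this deletes $v$ and turns its edges into linear terms. Whether or not there is such a vertex, what remains is solved recursively using $X_2,\dots,X_t$. The total size of the subproblems at most doubles from one level of the recursion to the next.
\end{proof}

\section{Star-Based Algorithms}

By Lemma~\ref{lem:stars}, Theorems~\ref{thm:degenerate} and~\ref{thm:density} only require a heavy star packing. In both cases a greedy rule finds one.

\subsection{Graphs of Bounded Degeneracy}

The partition below is due to Axenovich \emph{et al.}~\cite[Theorem~7]{ADRU19}. We give their argument in full, recast as a greedy coloring.

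\begin{lemma}
\label{lem:coloring}
The edges of a $d$-degenerate graph can be partitioned into $2d$ star packings in $O(n)$ time.
\end{lemma}

\begin{proof}
By repeatedly deleting a vertex of degree at most $d$, number the vertices so that each has at most $d$ smaller neighbors. For an edge $\{u,v\}$ with $u<v$, call $u$ its \emph{center} and $v$ its \emph{leaf}. Go through the edges in lexicographic order of $(v,u)$, and give $\{u,v\}$ a color that appears on none of the following, already colored, edges:
\begin{compactenum}[(i)]
\item the edges $\{z,u\}$ with $z<u$;
\item the edges $\{z,v\}$ with $z<u$;
\item the edges $\{u,z\}$ with $u<z<v$ and $z$ adjacent to $v$.
\end{compactenum}
There are at most $d$ edges of type~(i). The edges of types~(ii) and~(iii) correspond to distinct smaller neighbors $z\ne u$ of $v$, so there are at most $d-1$ of them. Hence $2d$ colors suffice. Using the lists of smaller neighbors, each edge is colored in $O(d^2)$ time.

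Within one color, no vertex is both a center and a leaf by~(i), and no vertex is the leaf of two edges by~(ii). So the edges of this color form vertex-disjoint stars, and by~(iii) each star is induced.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degenerate}]
Apply Lemma~\ref{lem:stars} to the heaviest of the $2d$ packings. The resulting solution satisfies
\begin{equation}
\label{eqn:lower}
\opt(G)\;\ge\;\val_x(G)\;\ge\;\frac{w(E)}{2d},
\end{equation}
and the right-hand side is at least $\opt(G)/(2d)$.
\end{proof}

\subsection{Graphs of Bounded Density}

The next proof finds a solution of value at least $n/3$. For \MaxCut{}, the corresponding bound is due to Erd\H{o}s, Gy\'arf\'as, and Kohayakawa~\cite{EGK97}.

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Greedily compute a maximal matching $M$, and let $I$ be the set of unmatched vertices. Form $Q$ by choosing one edge at each vertex of $I$. Since $I$ is independent, $Q$ is a star packing with leaf set $I$, and $|Q|=|I|$. The matching $M$ is a star packing too. As $2|M|+|Q|=n$, one of the two has at least $n/3\ge m/(3\delta)\ge\opt(G)/(3\delta)$ edges. Apply Lemma~\ref{lem:stars} to it.
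\end{proof}

\section{An Algorithm Based on Rooted Cliques}

We now prove Theorem~\ref{thm:minor}. We first show that deleting a light set of edges leaves a graph with a short schedule. We then use~\eqref{eqn:lower} to show that these edges hardly matter.

\subsection{Finding a short schedule}

For $S\subseteq V$, an \emph{$S$-rooted $K_h$} in $G$ is a family of $h$ disjoint vertex sets such that each induces a connected subgraph, each meets $S$, and every two are joined by an edge. Thus $G$ is $K_h$-minor free precisely if it has no $V$-rooted $K_h$.

Here is the idea. Run a breadth-first search from a vertex of $S$. A clique rooted in one level can be enlarged by one more set, namely the ancestors of its roots, provided that it does not use those ancestors itself. To ensure this we delete the levels from the top down, and to bound the number of levels we cut the graph into bands. Ancestors outside $S$ are first contracted into vertices of $S$, so that they are deleted as well.

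\begin{lemma}
\label{lem:main}
Fix integers $h,q\ge1$. Let $G=(V,E)$ be a graph, possibly with parallel edges, with nonnegative edge weights $w$. Let $S\subseteq V$ be such that $G$ has no $S$-rooted $K_h$. Then one can compute in $O(n+m)$ time
\begin{compactitem}
\item a set $F\subseteq E$ with $w(F)\le w(E)/q$, and
\item a schedule for $G-F$ that removes $S$ and has length at most $(4q)^{2^h-2}$.
\end{compactitem}
\end{lemma}

\begin{proof}
We use induction on $h$, for all $q$ simultaneously. If $h=1$, then $S$ is empty, and we take $F=\emptyset$ and the empty schedule. So let $h\ge2$ and put $k=2q$. Components that miss $S$ can be ignored, so we assume that there are none.

\medskip\noindent\emph{Step 1: Cut into bands.}
Let $R$ consist of one vertex of $S$ from each component. Compute a breadth-first search forest with roots $R$; the \emph{level} of a vertex is its distance from $R$. For $j\in\{0,\dots,k-1\}$, consider the set of edges that join levels $\ell-1$ and $\ell$ for some $\ell\equiv j\pmod k$. These $k$ sets are disjoint, so we can fix a $j$ whose set $C$ has weight at most $w(E)/k$.

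If a vertex has level $j+bk+p$ with $b\in\mathbb Z$ and $0\le p<k$, we call $b$ its \emph{band} and $p$ its \emph{position}. The levels of adjacent vertices differ by at most one, so $C$ is exactly the set of edges between different bands. Let $G^-=(G-C)-R$, and let $T$ be the part of the search forest that lies in $G^-$.

\medskip\noindent\emph{Step 2: Contract paths.}
Let $U$ consist of the vertices of $S\setminus R$ and all their ancestors in $T$. Every vertex of $U\setminus S$ has a child in $T$ that belongs to $U$; select the edge to one such child. The selected edges partition $U$ into downward paths $P_s$, one for each $s\in S\setminus R$, where $s$ is the lowest vertex of $P_s$. Each path stays within one band and so has at most $k$ vertices. We call its highest vertex its \emph{top}.

Obtain $G'$ from $G^-$ by contracting each $P_s$ to a single vertex, again called $s$. For $0\le i<k$, define
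\[
S_i=\{s\in S\setminus R:\text{ the top of $P_s$ has position } i\},
\qquad
G_i=G'-(S_0\cup\dots\cup S_{i-1}).
\]

\medskip\noindent\emph{Step 3: The graph $G_i$ has no $S_i$-rooted $K_{h-1}$.}
Suppose that it has one. Undoing the contractions yields an $S$-rooted $K_{h-1}$ in $G^-$, say $B_1,\dots,B_{h-1}$. These sets avoid every path $P_s$ whose top has position less than $i$, and each $B_c$ contains a top $v_c$ of position exactly $i$. Their union $B$ is connected in $G^-$. It therefore lies in one band and in one component of $G$; let $r\in R$ be the root of that component.

Let $B_h$ be the set of all proper ancestors of $v_1,\dots,v_{h-1}$ in the full search forest. This set is connected in $G$, it contains $r\in S$, and it contains a neighbor of each $v_c$, namely its parent.

We claim that $B_h$ is disjoint from $B$. A vertex $u\in B_h\cap B$ would be a proper ancestor of some $v_c$, would lie in the same band as $v_c$, and would differ from $r$. So $u$ would have position less than $i$ and be an ancestor of $v_c$ in $T$. Since $v_c\in U$, this gives $u\in U$. But then $u$ lies on a path $P_s$ whose top has position less than $i$, and $B$ avoids all such paths. This proves the claim. Hence $B_1,\dots,B_h$ is an $S$-rooted $K_h$ in $G$, a contradiction.

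\medskip\noindent\emph{Step 4: Recurse.}
By Step~3, we may apply the induction hypothesis to each pair $(G_i,S_i)$, with $h-1$ and $k^2$ in place of $h$ and $q$. We get a set $F_i$ of weight at most $w(E)/k^2$, and a schedule for $G_i-F_i$ that removes $S_i$ and has length at most $t=(4k^2)^{2^{h-1}-2}=(4q)^{2^h-4}$. The set $F=C\cup F_0\cup\dots\cup F_{k-1}$ satisfies
\[
w(F)\;\le\;\frac{w(E)}{k}+k\cdot\frac{w(E)}{k^2}\;=\;\frac{w(E)}{q}.
\]
Concatenating the $k$ schedules in the order $i=0,\dots,k-1$ gives a schedule for $G'-F$ that removes $S\setminus R$ and has length at most $kt$.

Each vertex of $G'$ stands for at most $k$ vertices of $G^-$. Replace every round by $k$ rounds, in which the vertices represented by a deleted vertex are deleted one at a time. The result is a schedule for $G^--F$, because vertices in the same component before contraction are also in the same component after it. Finally, put the round $R$ in front. This gives a schedule for $G-F$ that removes $S$ and has length at most
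\[
1+k^2t\;=\;1+\tfrac14(4q)^{2^h-2}\;\le\;(4q)^{2^h-2}.
\]
The algorithm performs $O(n+m)$ work and makes $k$ recursive calls on graphs no larger than $G$. Since $h$ and $q$ are fixed, it takes $O(n+m)$ time by induction.
\end{proof}

\subsection{General \texorpdfstring{$H$}{H}-minor free instances}

It remains to compare the deleted weight with the optimum, as Bansal \emph{et al.}~\cite{BBT09} did for planar graphs. We use Mader's theorem in the following form. It has a short elementary proof, see~\cite[Section~7.2]{Diestel}.

\begin{theorem}[\cite{Mader67}]
\label{thm:mader}
For every $h$ there is an integer $d\ge1$ such that every simple $K_h$-minor free graph is $d$-degenerate.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:minor}]
Let $h=|V(H)|$, take $d$ from Theorem~\ref{thm:mader}, and put $q=\lceil 4d/\eps\rceil$. An $H$-minor free graph $G$ is $K_h$-minor free. So it is $d$-degenerate, and Lemma~\ref{lem:main} applies with $S=V$. We obtain a set $F$ and a schedule of constant length that removes all vertices of $G-F$. Lemma~\ref{lem:branch} then yields an optimal solution $x$ for $G-F$. Since $m\le dn$, all of this takes $O(n)$ time.

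Deleting $F$ changes the value of any solution by at most $w(F)$, and $w(F)\le w(E)/q\le 2d\cdot\opt(G)/q$ by~\eqref{eqn:lower}. Therefore
\[
\val_x(G)\;\ge\;\opt(G-F)-w(F)\;\ge\;\opt(G)-2w(F)\;\ge\;(1-\eps)\,\opt(G).\qedhere
\]
\end{proof}

\section{Conclusion}

The five approximation theorems of~\cite{HKNP} follow from two greedy star packings and one induction on rooted cliques. The simplicity has a price in the constant hidden in Theorem~\ref{thm:minor}. For fixed $H$, our running time is $2^{\mathrm{poly}(1/\eps)}\cdot n$, where the degree of the polynomial is exponential in $|V(H)|$, while the dynamic program that~\cite{HKNP} runs on the partition of~\cite{DHK05} contributes only a factor of $2^{O(1/\eps)}$. It would be interesting to reach this better dependence on $\eps$ by an equally short argument.

\end{document}
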